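# RANKED CONSTRAINTS AND MINIMUM-COST FLOW: A RANDOMIZED STRONGLY POLYNOMIAL BOUND $n^{3.5+o(1)}$ FOR NETWORKS WITH AT MOST $n^2$ ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dual of a minimum-cost circulation problem is a weighted correction of an inconsistent system of inequalities, and real weights can encode as many ranks of importance as there are arcs. We show that these ranks need not be paid for one at a time. A Las Vegas algorithm solves the minimum-cost flow problem with $n$ nodes, $n\le m\le n^2$ arcs and arbitrary real data in an expected number $n^{5/2+o(1)}m^{1/2}$ of arithmetic operations and comparisons. This improves Orlin's strongly polynomial bound by a polynomial factor when $m\ge n^{5/3+\delta}$, $\delta>0$. For dense networks the exponent falls from 4 to 3.5. An application to symmetric lexicographic pairs on networks is given.

**Keywords:** Minimum-cost flow, Strongly polynomial algorithms, Lexicographic duality, Improper problems.

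## 1. INTRODUCTION

A scheme is constructed for solving the dual pair

$$L:\ \min\Big\{\sum_e c_ex_e \ \Big|\ x \text{ is a circulation},\ 0\le x\le u\Big\},$$

$$L^*:\ \min_\pi \sum_{e=(i,j)} u_e(\pi_j-\pi_i-c_e)^+$$

on a directed graph with $n$ nodes and $m$ arcs, $n\le m\le n^2$. The costs $c_e$ and the capacities $u_e>0$ are arbitrary real numbers. Flow problems with demands, lower bounds or infinite capacities reduce to $L$ in $O(nm)$ operations, with $O(n)$ new arcs [2].

Problem $L^*$ is of the kind that Eremin [1] attaches to an improper system. The inequalities $\pi_j-\pi_i\le c_e$ may be inconsistent, and $u_e$ weighs the residual of one of them. He shows that ranked criteria and ranked constraints can be absorbed simultaneously into the costs and the weights. His theorem leaves open how much work the ranks require. For networks this leads to the question of strongly polynomial complexity, since real data may contain $m$ orders of magnitude on each side.

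Throughout, we count arithmetic operations, comparisons and random bits at unit cost. "Strongly polynomial" refers to this count, and $\tilde O$ hides powers of $\log n$.

The first strongly polynomial method for $L$ is due to Tardos [3]. Galil and Tardos [4] needed $O(n^2\log n)$ shortest path computations. Orlin [5] reduced their number to $O(m\log n)$, which gives

$$O\big(m\log n\,(m+n\log n)\big) \tag{1}$$

operations. This bound was announced in 1988 and is still treated as the state of the art in 2026 [6]. We know of no polynomial improvement of it. The almost linear algorithms [7, 8] require bounded integer data. The general reduction of exact to approximate solution in [9] makes too many calls to improve (1).

Our main result (Theorem 1) is a randomized algorithm which always returns an optimal solution, after an expected number

$$n^{5/2+o(1)}\,m^{1/2} \tag{2}$$

of operations. It is faster than (1) for $m\ge n^{5/3+\delta}$ and gives no gain for $m\le n^{5/3}$.

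The capacities are processed in decreasing order, in $O(m/n)$ stages. At a given stage, the much larger arcs act as one-sided constraints. Almost all of them may be left at their bounds. If $q$ of them must move appreciably, these can be found by solving subproblems with $\tilde O(nq)$ large arcs. Since the optimal flow is strictly between its bounds only on a forest, the numbers $q$ sum to $O(n)$ over all stages.

Three known algorithms are used as subroutines.

**(A)** A flow problem with real data, $n$ nodes and $k$ arcs, of which $k'$ have two finite bounds, is solved in $\tilde O((n+k')(n+k))$ operations [5].

**(B)** A flow problem with $k\ge n$ arcs and integer data of modulus $n^{O(1)}$ is solved deterministically in $k^{1+o(1)}$ operations [8]. This also decides feasibility. It yields integer optimal potentials as well: in the residual network, send one unit at minimum cost from a new source to every node, and read the distances off the support.

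**(C)** Let $S(n,m)=O(nm)$ operations suffice to find, with probability at least $1-m^{-3}$, a solution of a consistent system of $O(m)$ inequalities $\pi_j-\pi_i\le a_{ij}$ with real $a_{ij}$. This is the shortest path problem with negative real lengths. One may take $S=\tilde O(mn^{8/9})$ [10], $S=\tilde O(mn^{4/5})$ [11], or $S=\tilde O(n^{5/2})$ [12]. We always stop this algorithm after $S$ operations and check its output.

## 2. CONDITIONS FOR CLOSENESS TO THE OPTIMUM

We first normalize the problem. Add a root node and join it to every node by two opposite *spare* arcs of infinite capacity and cost $1+\sum_e|c_e|$. They carry no flow at the optimum. From now on $n$ and $m$ refer to the enlarged network, so $m=O(n^2)$.

Number the arcs $e=1,\dots,m$, and replace the cost $c_e$ by the pair $(c_e,2^e)$. Pairs are ordered lexicographically, and $|a|$ means $\max\{a,-a\}$. A *cycle* is a simple cycle whose arcs may be traversed in either direction, regarded as a vector with entries $0,\pm1$. Every cycle now has nonzero cost. Hence, whatever interval bounds are placed on the arcs,

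> an optimal flow is unique, and the arcs on which it is strictly between its bounds form a forest. $\qquad(3)$

Let $x^*$ be the solution of $L$ with these costs. It is also optimal for the original costs.

Subroutines (A) and (C) handle pairs by two successive calls. For (A), solve with the first components, fix the arcs of nonzero reduced cost, and solve with the second components. For (C), solve for the first components, and then solve for the second components on the inequalities that have become tight.

For potentials $\pi$ and an arc $e=(i,j)$, write $c^\pi_e=c_e+\pi_i-\pi_j$. We use the maximum norm. Recall that a circulation is a positive combination of at most $m$ cycles that agree with it in sign [2].

**Lemma 1.** *Let $y$ be a circulation, not necessarily within the bounds, and let $\tau\ge0$. Suppose that for some $\pi$ and every arc $e$,*

$$\begin{aligned} y_e<x^*_e-\tau\ &\Rightarrow\ c^\pi_e\ge0,\ \ x_e^*>0;\\ y_e>x^*_e+\tau\ &\Rightarrow\ c^\pi_e\le0,\ \ x_e^*<u_e.\end{aligned} \tag{4}$$

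*Then $\|y-x^*\|\le m\tau$.*

P r o o f. Decompose $x^*-y$ into at most $m$ cycles that agree with it in sign. Suppose that a cycle $g$ has a coefficient greater than $\tau$. By (4), its cost $\sum_e c^\pi_eg_e$ is nonnegative, and therefore positive. Again by (4), $x^*-\lambda g$ is feasible for small $\lambda>0$. This contradicts the optimality of $x^*$. So all coefficients are at most $\tau$. ∎

The *$\tau$-test* of a circulation $y$ checks that $-\tau\le y_e\le u_e+\tau$ for all $e$. It then uses (C) to look for $\pi$ such that

$$c_e^\pi\ge0\ \text{ if } y_e<u_e-\tau,\qquad c_e^\pi\le0\ \text{ if } y_e>\tau. \tag{5}$$

The test takes $O(S+m)$ operations. If it is passed, then (4) holds, so $\|y-x^*\|\le m\tau$. Conversely, if $\|y-x^*\|\le\tau$, the optimal potentials satisfy (5). In that case the test is passed with probability at least $1-2m^{-3}$.

## 3. PROBLEMS WITH BOUNDED INTEGER RIGHT-HAND SIDES

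Subroutine (A) is too slow when many capacities have the same order of magnitude. Such capacities can be rounded, but the costs must stay exact.

**Lemma 2.** *Consider a flow problem on a subnetwork with $k$ arcs that contains the spare arcs, without upper bounds on the latter. Suppose that it has an optimal flow, and that its demands and finite bounds are integers of modulus $n^{O(1)}$. Then this flow can be found in an expected number $k\,n^{1+o(1)}$ of operations.*

P r o o f. Increase the demand of every node other than the root by $1/n$, and compensate at the root. The spare arcs keep the problem feasible, and it remains bounded. Let $x^\circ$ be its optimal flow.

The net flow across every cut is now fractional. By (3), the arcs with fractional $x^\circ_e$ form a spanning tree $T$, and all other arcs are at their bounds. So the optimal potentials $\pi^\circ$ are unique up to a constant. Write $c^\circ=c^{\pi^\circ}$.

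It suffices to find $x^\circ$. Indeed, restore the demands and recompute the flow on $T$. Each value moves by less than 1 to an integer, so the flow stays feasible, and it is still complementary to $\pi^\circ$.

Since $\|x^\circ\|$ is at most the sum of the moduli of the demands and finite bounds, we may replace the infinite bounds by integers of modulus $n^{O(1)}$. After multiplication by $n$, all demands and bounds are admissible for (B).

Call $\pi$ *$\nu$-optimal* if some feasible flow $x$ is at its lower bound wherever $c^\pi_e>\nu$, and at its upper bound wherever $c^\pi_e<-\nu$. One call of (B) decides this. Put $p=\pi-\pi^\circ$. We claim that

$$\pi \text{ is } \nu\text{-optimal}\ \Rightarrow\ |p_i-p_j|\le n\nu\ \text{ for all } i,j. \tag{6}$$

Otherwise, two consecutive values of $p$ differ by more than $\nu$. Let $X$ be the set of nodes above this gap. An arc leaving $X$ has $c^\pi_e>c_e^\circ+\nu$. If $c^\circ_e\ge0$, then $x_e$ is at the lower bound. If $c_e^\circ<0$, then $x^\circ_e$ is at the upper bound. In both cases $x_e\le x_e^\circ$. Similarly, $x_e\ge x^\circ_e$ on arcs entering $X$. The net flows agree, so $x=x^\circ$ on the cut. But an arc of $T$ crosses the cut. It has $|c^\pi_e|>\nu$, so $x_e$ is at a bound while $x^\circ_e$ is not. This proves (6).

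The algorithm maintains a set $C\supseteq T$, initially all arcs. One round is as follows.

1. Order $C$ at random and build the greedy spanning tree $B$. Choose $\pi$ with $c^\pi=0$ on $B$.
2. By bisection, find the least $\nu$ among $0$ and the numbers $|c^\pi_e|$ for which $\pi$ is $\nu$-optimal. If $\nu=0$, the flow found is $x^\circ$; stop.
3. Fix the arcs with $c^\pi_e>n\nu$ at their lower bounds and those with $c^\pi_e<-n\nu$ at their upper bounds. Put $\eta=\nu/(2n^2)$. Give each remaining arc, as its cost, the largest integer $a_e$ with $a_e\eta\le c^\pi_e$. Then $|a_e|\le2n^3$, and $a_e$ is found by bisection. Use (B) to find optimal potentials $v$ for these costs, and put $\pi'=\pi+\eta v$.
4. Delete from $C$ all arcs with $|c^{\pi'}_e|>n\eta$.

By (6), step 3 fixes only arcs outside $T$, and fixes them at their values in $x^\circ$. The reduced problem therefore has the same $x^\circ$, $T$ and $\pi^\circ$. The potentials $\pi'$ are $\eta$-optimal for it. Applying (6) to that problem gives $|c^{\pi'}_e-c^\circ_e|\le n\eta$ on all arcs. Thus step 4 keeps $T$ and deletes every arc with $|c^\circ_e|>2n\eta=\nu/n$.

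Let $\sigma=\max_{e\in B}|c^\circ_e|$. Summing along paths of $B$ gives $|c^\pi_e-c^\circ_e|\le(n-1)\sigma$ for all $e$. Hence $x^\circ$ shows that $\nu\le(n-1)\sigma$. Consequently,

> a round either stops or deletes all arcs of $C$ with $|c_e^\circ|\ge\sigma$. $\qquad(7)$

It remains to count the rounds. Let $C(t)$ contain each arc of $C$ independently with probability $t$. Let $\operatorname{rk}$ denote the size of a spanning forest, and put

$$\Phi(C)=\int_0^1 \mathbf E\operatorname{rk}C(t)\,\frac{dt}{t}.$$

Since the expectation is at most $\min\{kt,n\}$, we have $0\le\Phi=O(n\log n)$. Generating the random order by independent uniform keys shows that, for $e\in C$,

$$\mathbf P(e\in B)=\int_0^1\mathbf P\big(\text{the ends of } e \text{ are not connected in }(C-e)(t)\big)\,dt=\Phi(C)-\Phi(C-e).$$

The integral can only increase when $C$ shrinks. So deleting a set $Y\subseteq C$ decreases $\Phi$ by at least $\sum_{e\in Y}\mathbf P(e\in B)$.

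List $C$ by nonincreasing $|c_e^\circ|$. Let $Y$ be the shortest initial segment for which this sum is at least $1/2$. With probability at least $1/2$, the tree $B$ contains no arc of $Y$ except possibly the last. By (7), the round then stops or deletes $Y$. The expected number of rounds is therefore $O(n\log n)$. Each uses $O(\log n)$ calls of (B) and $\tilde O(k)$ further operations. ∎

R e m a r k. Fixing arcs by means of rounded costs is the method of Tardos [3], and the perturbation of the demands is the standard one behind strongly feasible trees [2]. The random tree replaces $k$ rounds by $\tilde O(n)$. Its analysis is related to the forest sampling of Karger, Klein and Tarjan [13].

## 4. THE SUCCESSIVE SCHEME

A *stage* starts with a number $\Delta>0$ and a circulation $z$ such that

$$\|z-x^*\|\le\Delta. \tag{8}$$

Initially $z=0$, and $\Delta$ is the largest finite capacity.

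Let $\bar\varepsilon$ be the $n$-th largest of the capacities that do not exceed $2\Delta$, counted with multiplicity. If there are fewer than $n$ of them, put $\bar\varepsilon=0$. Define

$$\varepsilon=\min\Big\{\bar\varepsilon,\ \frac{\Delta}{4m^4}\Big\},\qquad \Delta'=4m^3\varepsilon\le\frac\Delta m. \tag{9}$$

The stage will produce a circulation within $\Delta'$ of $x^*$.

We use working bounds $\ell_e,h_e$. If $\varepsilon=\bar\varepsilon$, put $\ell_e=0$ and $h_e=u_e$. Otherwise, obtain them by rounding $0$ down and $u_e$ up to the grid $z_e+\varepsilon\mathbb Z$. In both cases

$$-\varepsilon\le\ell_e\le0,\qquad u_e\le h_e\le u_e+\varepsilon.$$

Divide the arcs into five classes, with the following constraints on a circulation $y$.

| Class | Definition | Constraint |
|---|---|---|
| light | $u_e\le\varepsilon$ | $y_e=\ell_e$ |
| medium | $\varepsilon<u_e\le2\Delta$ | $\ell_e\le y_e\le h_e$ |
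| inner | $u_e>2\Delta,\ \ \Delta<z_e<u_e-\Delta$ | none |
| lower | $u_e>2\Delta,\ \ z_e\le\Delta$ | $y_e\ge\ell_e$ |
| upper | $u_e>2\Delta,\ \ z_e\ge u_e-\Delta$ | $y_e\le h_e$ |

Only the working bounds that occur in this table are computed. By (8),

> $x^*_e<u_e$ on inner and lower arcs, and $x_e^*>0$ on inner and upper arcs. $\qquad(10)$

In particular, there are fewer than $n$ inner arcs, by (3). The spare arcs are lower arcs.

Let $H$ be the set of lower and upper arcs other than the spare ones. The single bound imposed on $e\in H$ is its *near bound*. Put $d_e=x_e^*$ if $e$ is lower, and $d_e=u_e-x^*_e$ if it is upper. Then $0\le d_e\le2\Delta$. Call $e\in H$ *essential* if $d_e>\varepsilon$. The algorithm does not know which arcs are essential.

For $R\subseteq H$, let $L(R)$ be the problem of finding the cheapest circulation that satisfies the table and has all arcs of $H\setminus R$ at their near bounds.

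This problem is feasible because of the spare arcs. By (10), any cycle along which the flow may grow without limit is a feasible direction at $x^*$, and so has positive cost. Hence $L(R)$ has a unique solution $y(R)$.

Let $\pi(R)$ be the vector of distances from the root in the residual network of $y(R)$ for $L(R)$. Fixed arcs do not belong to this network. These distances are optimal potentials for $L(R)$.

Say that $R$ *violates* $e\in H$ if $e$ is lower and $c_e^{\pi(R)}<0$, or if $e$ is upper and $c_e^{\pi(R)}>0$. A set never violates its own arcs.

**Lemma 3.** *Let $k$ be the number of medium arcs, and let $R\subseteq H$.*

*(a) The vectors $y(R)$ and $\pi(R)$ can be found in an expected number $\tilde O(m)+n^{1+o(1)}(n+k+|R|)$ of operations.*

*(b) If $\theta\ge\varepsilon$ and $R$ violates no arc with $d_e>\theta$, then $\|y(R)-x^*\|\le2m\theta$.*

*(c) At most $2n$ arcs $e\in R$ are violated by $R-e$.*

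P r o o f. (a) Absorb the fixed arcs into the demands. This leaves $O(n+k+|R|)$ arcs.

If $\varepsilon=\bar\varepsilon$, then $k<n$. Only the medium arcs have two finite bounds, so (A) gives the estimate.

Otherwise $\varepsilon=\Delta/(4m^4)$. Every bound in the table is within $3\Delta+\varepsilon$ of $z_e$, so it can be computed by bisection. In the variables $(y-z)/\varepsilon$, the demands and finite bounds are integers of modulus $O(m^5)$. Lemma 2 applies.

In both cases $\pi(R)$ is obtained by the Bellman–Ford method.

(b) Write $y=y(R)$ and $\pi=\pi(R)$. We check (4) with $\tau=\theta+\varepsilon$.

On light arcs, and on arcs of $H\setminus R$ with $d_e\le\theta$, we have $|y_e-x_e^*|\le\tau$. There is nothing to check for them.

Let $e$ be any other arc, and suppose that $y_e<x_e^*-\tau$.

- If $e$ is medium, then $y_e<h_e$, so $c_e^\pi\ge0$. Also $x^*_e>\ell_e+\tau\ge0$.
- If $e$ is inner, then $c^\pi_e=0$, and $x_e^*>0$ by (10).
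- If $e$ is lower, then it is either spare or not violated, so $c_e^\pi\ge0$. Again $x^*_e>\ell_e+\tau\ge0$.
- If $e$ is upper, then $y_e<h_e$. So $e\in R$ and $c^\pi_e=0$, while $x_e^*>0$ by (10).

The case $y_e>x_e^*+\tau$ is symmetric. Lemma 1 gives $\|y-x^*\|\le m\tau\le2m\theta$.

(c) By (3), fewer than $n$ arcs of $R$ are away from their near bounds in $y(R)$. Fewer than $n$ are used by a fixed shortest path tree for $\pi(R)$. Removing any other arc $e$ from $R$ changes neither the optimal flow nor the distances. Then $R-e$ does not violate $e$, because $R$ does not. ∎

A *trial with parameter $q$* is the following procedure. Give every arc of $H$ the weight $w_e=1$, and let $W$ denote the current total weight. Perform $N=\lceil10q\ln m\rceil$ rounds. In each round:

1. Put every $e\in H$ into $R$ independently, with probability $p_e=\min\{1,\,8nq\,w_e/W\}$. This probability may be rounded up to a power of $1/2$.
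2. Compute $y(R)$ and $\pi(R)$. Record the arcs of $R$ that are away from their near bounds.
3. Double the weights of the arcs violated by $R$.

Finally, let $R'$ consist of all recorded arcs. Apply the $4m^2\varepsilon$-test to $y(R')$. The trial *succeeds* if the test is passed.

**Lemma 4.** *A successful trial gives $\|y(R')-x^*\|\le\Delta'$. If there are at most $q$ essential arcs, the trial succeeds with probability at least $1-3m^{-3}$. Its expected cost is*

$$n^{o(1)}\big(qm+qnk+q^2n^2\big)+O(S). \tag{11}$$

P r o o f. The first assertion follows from the properties of the test and (9). The expected size of each $R$ is $O(nq)$, and $|R'|\le nN$ by (3). So (11) follows from Lemma 3(a).

Consider one round, with its weights fixed. The set $R-e$ is independent of the event $e\in R$. Also $w_e(1-p_e)\le p_eW/(8nq)$. The expected weight of the violated arcs is therefore

$$\sum_{e\in H} w_e(1-p_e)\,\mathbf P(R-e\text{ violates }e)\le\frac{W}{8nq}\,\mathbf E\,\big|\{e\in R: R-e\text{ violates }e\}\big|\le\frac W{4q},$$

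by Lemma 3(c). Thus the final weight has expectation at most $m\exp(N/(4q))$.

Suppose that there are at most $q$ essential arcs and that every round violates one of them. Then some essential arc ends with weight at least $2^{N/q}$. By Markov's inequality, this has probability at most

$$m\exp\big(-(\ln2-\tfrac14)N/q\big)\le m^{-3}.$$

Otherwise, some round violates no essential arc. In that round $\|y(R)-x^*\|\le2m\varepsilon$, by Lemma 3(b). The near bound of $e$ is at distance at least $d_e$ from $x_e^*$. So every arc with $d_e>2m\varepsilon$ is recorded and belongs to $R'$.

The set $R'$ violates none of its own arcs. Lemma 3(b) with $\theta=2m\varepsilon$ now gives $\|y(R')-x^*\|\le4m^2\varepsilon$. The test is then passed with probability at least $1-2m^{-3}$. ∎

Put $Q=\sqrt{m/n}$. The complete algorithm repeats the following stage until $\Delta=0$.

**Scheme 1**

1. Compute $\varepsilon$ and $\Delta'$ by (9), and classify the arcs.
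2. Run trials with $q=1,2,4,\dots$, as long as $q\le Q$. At the first success, replace $z$ by $y(R')$ and go to step 4.
3. If no trial succeeds, replace $z$ by $y(H)$.
4. Replace $\Delta$ by $\Delta'$.

**Theorem 1.** *Let $n\le m\le n^2$, and let the costs and capacities be arbitrary real numbers as in Section 1. Scheme 1 always returns an optimal solution of $L$. Its expected number of operations is*

$$n^{o(1)}\Big(n^{5/2}m^{1/2}+\frac mn\,S(n,m)\Big). \tag{12}$$

*With the algorithm of [12] as subroutine (C), this is $n^{5/2+o(1)}m^{1/2}$, and hence at most $n^{7/2+o(1)}$. Problem $L^*$ is solved within the same bound.*

P r o o f. Condition (8) is preserved by step 2, according to Lemma 4. It is preserved by step 3 as well, because $H$ violates no arc and Lemma 3(b) gives $\|y(H)-x^*\|\le2m\varepsilon$. So $z=x^*$ when $\Delta=0$. A solution of $L^*$ is then found by the Bellman–Ford method in $O(nm)$ operations.

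Let $\Delta_t,\varepsilon_t$ be the parameters of stage $t$. They depend only on the capacities. Put $I_t=[\varepsilon_t,2\Delta_t]$. If stage $t+6$ exists, then by (9),

$$2\Delta_{t+6}\le 2m^{-5}\Delta_{t+1}=8\varepsilon_t/m^2<\varepsilon_t.$$

Hence every number belongs to at most six of the intervals $I_t$. This has three consequences.

First, if $\varepsilon_t>0$, then $I_t$ contains at least $n$ capacities. If $\varepsilon_t=0$, the stage is the last one. So there are at most $6m/n+1=O(n)$ stages.

Second, the numbers $k_t$ of medium arcs satisfy

$$\sum_t k_t\le6m. \tag{13}$$

Third, an essential arc has $0<x^*_e<u_e$, by (10) and $d_e>0$. By (3), there are fewer than $n$ arcs with this property. Consider the fewer than $2n$ numbers $x_e^*$ and $u_e-x_e^*$ associated with them, and let $q_t$ count those in $I_t$. Whatever the random choices, stage $t$ has at most $q_t$ essential arcs, and

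$$\sum_t q_t\le12n. \tag{14}$$

Let $\bar q_t$ be the least power of two that is at least $\max\{1,q_t\}$, and put $r_t=\min\{\bar q_t,Q\}$. By (14) and the bound on the number of stages, $\sum_t r_t=O(n)$.

By (11) and (13), the trials with $q\le r_t$ have total expected cost

$$n^{o(1)}\sum_t\big(r_tm+r_tnk_t+r_t^2n^2+S\big)\le n^{o(1)}\Big(nm+Qnm+Qn^3+\frac mnS\Big).$$

If $\bar q_t\le Q$, further work is needed at stage $t$ with probability at most $3m^{-3}$. Its expected cost is then at most $m^{2+o(1)}$, so its contribution is negligible.

If $\bar q_t>Q$, then $q_t>Q/2$. By (14), there are $O(n/Q)$ such stages. In each of them step 3 has expected cost $n^{1+o(1)}m$, by Lemma 3(a). Together they cost $n^{2+o(1)}m/Q$.

Finally, $Qn^3=n^2m/Q=n^{5/2}m^{1/2}$, and $m=O(n^2)$. This proves (12). For $S=\tilde O(n^{5/2})$, the second term of (12) is $\tilde O(mn^{3/2})$, which is absorbed by the first. ∎

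R e m a r k. A polynomial gain on dense networks does not depend on [12]. Formula (12) gives $n^{35/9+o(1)}$ with [10], and $n^{19/5+o(1)}$ with [11].

R e m a r k. Separating arcs by the size of their capacities goes back to Orlin [5, 14]. Doubling the weights of violated constraints is Clarkson's method [15], and the expectation in Lemma 4 is a form of the sampling lemma of Gärtner and Welzl [16]. Brönnimann and Goodrich [17] let the number of rounds depend on the size of an unknown solution.

Applied directly in dimension $n$, Clarkson's method needs samples of order $n^2$ and saves nothing. What is new here is its use at one order of magnitude at a time. Lemma 3(b) permits all but the essential arcs to be ignored, and (14) bounds their total number.

## 5. APPLICATIONS TO IMPROPER SYSTEMS AND LEXICOGRAPHIC PAIRS

Let $c^1,\dots,c^l$ be integer cost vectors and $u^1,\dots,u^k$ nonnegative integer weight vectors. Both lists are in decreasing order of importance, and all entries have modulus at most $M\ge1$. For real vectors $u\ge0$ and $c$, consider

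$$L_{lex}(u):\ \operatorname{lexmin}\big\{\big((c^1,x),\dots,(c^l,x)\big)\ \big|\ x\text{ is a circulation},\ 0\le x\le u\big\},$$

$$L^\otimes_{lex}(c):\ \operatorname{lexmin}_\pi\big(F_1(\pi),\dots,F_k(\pi)\big),\qquad F_a(\pi)=\sum_{e=(i,j)}u_e^a(\pi_j-\pi_i-c_e)^+.$$

If the $u^a$ are the indicators of ranked subsystems, the second problem is the lexicographic correction of the improper system $\pi_j-\pi_i\le c_e$. A consistent subsystem placed first is satisfied exactly.

Put

$$\rho=mM+1,\qquad \bar c=\sum_a\rho^{\,l-a}c^a,\qquad \bar u=\sum_a\rho^{\,k-a}u^a.$$

**Theorem 2.** *Let $n\le m\le n^2$. Each of the problems $L_{lex}(u)$ and $L_{lex}^\otimes(c)$ is solved in an expected number $n^{5/2+o(1)}m^{1/2}+O((k+l)m)$ of operations. The symmetric pair $L_{lex}(\bar u)$, $L^\otimes_{lex}(\bar c)$ is solved by a single run of Scheme 1.*

P r o o f. By Theorem 1, it suffices to justify the weights, as in [1]. An integer vector with entries of modulus less than $\rho$ has the same lexicographic sign as its combination with descending powers of $\rho$.

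Let $x$ be optimal for the costs $\bar c$, and suppose that a feasible $x'$ is lexicographically better. Decomposing $x'-x$ gives a cycle that is a feasible direction at $x$ and has a lexicographically negative vector of costs. Its $\bar c$-cost is then negative, which is impossible.

Let $\pi$ minimize $\sum_a\rho^{k-a}F_a$, and suppose that $\pi'$ is lexicographically better. By convexity, the vector of derivatives of $(F_a)$ at $\pi$ in the direction $\pi'-\pi$ is lexicographically negative. Up to a constant, this direction is a positive combination of the indicators of its upper level sets. Their differences along an arc never have opposite signs, so the directional derivatives add.

Some indicator therefore has a lexicographically negative vector of derivatives. Its entries are integers of modulus at most $mM$. The weighted sum decreases in this direction, which is again impossible.

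The first argument holds for every $u$, and the second for every $c$. Both thus apply to the pair $L,L^*$ with data $\bar c,\bar u$. ∎

## 6. CONCLUSIONS

In a dense network, a system may have $n^2$ ranks of constraints, but the optimal flow leaves its bounds on fewer than $n$ arcs. Charging the expensive work to these arcs lowers the strongly polynomial exponent of minimum-cost flow from 4 to 3.5. The bound is in expectation, and it does not improve (1) for $m\le n^{5/3}$. We do not know whether it can be made deterministic, or whether $\tilde O(nm)$ operations suffice.

## REFERENCES

[1] Eremin I.I., "Symmetric duality in lexicographic problems of linear optimization".

[2] Ahuja R.K., Magnanti T.L. and Orlin J.B., *Network Flows*, Prentice Hall, 1993.

[3] Tardos É., "A strongly polynomial minimum cost circulation algorithm", *Combinatorica*, 5 (1985) 247-255.

[4] Galil Z. and Tardos É., "An $O(n^2(m+n\log n)\log n)$ min-cost flow algorithm", *J. ACM*, 35 (1988) 374-386.

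[5] Orlin J.B., "A faster strongly polynomial minimum cost flow algorithm", *Operations Research*, 41 (1993) 338-350.

[6] Karczmarz A. and Pilarski P., "Strongly polynomial parallel maximum flow revisited", arXiv:2608.12171, 2026.

[7] Chen L., Kyng R., Liu Y.P., Peng R., Probst Gutenberg M. and Sachdeva S., "Maximum flow and minimum-cost flow in almost-linear time", *Proc. FOCS*, 2022.

[8] van den Brand J., Chen L., Kyng R., Liu Y.P., Peng R., Probst Gutenberg M., Sachdeva S. and Sidford A., "A deterministic almost-linear time algorithm for minimum-cost flow", *Proc. FOCS*, 2023.

[9] Dadush D., Natura B. and Végh L.A., "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers", arXiv:2009.04942, 2020.

[10] Fineman J.T., "Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time", *Proc. STOC*, 2024.

[11] Huang Y., Jin P. and Quanrud K., "Faster single-source shortest paths with negative real weights via proper hop distance", *Proc. SODA*, 2025.

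[12] Li G.Z., Li J., Rao S. and Zhang J., "Shortcutting for negative-weight shortest path", arXiv preprint, 2025.

[13] Karger D.R., Klein P.N. and Tarjan R.E., "A randomized linear-time algorithm to find minimum spanning trees", *J. ACM*, 42 (1995) 321-328.

[14] Orlin J.B., "Max flows in $O(nm)$ time, or better", *Proc. STOC*, 2013.

[15] Clarkson K.L., "Las Vegas algorithms for linear and integer programming when the dimension is small", *J. ACM*, 42 (1995) 488-499.

[16] Gärtner B. and Welzl E., "A simple sampling lemma: analysis and applications in geometric optimization", *Discrete Comput. Geom.*, 25 (2001) 569-590.

[17] Brönnimann H. and Goodrich M.T., "Almost optimal set covers in finite VC-dimension", *Discrete Comput. Geom.*, 14 (1995) 463-479.
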